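# Instance-Optimal Noise Tolerance of Gap-Increasing Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

GRAPE (Kozuno et al., 2019) estimates an advantage function while averaging out the noise in its updates. Its error bound charges that noise the full effective horizon $H$. We replace this charge, at leading order, by the exact asymptotic standard deviation of the instance. The result is off-policy, covers all gap coefficients and all trace parameters $\lambda<1$, and needs only logarithmic batch sizes. We then show that GRAPE with recentering attains the efficient first-order error, with the sharp constant, from $N=\tilde O(H)$ samples per state-action pair. Earlier sup-norm guarantees with this leading term need $N\gtrsim H^2$. Our bound has a new second-order term, and we prove that no estimator can avoid it. For $H\lesssim N\lesssim H^2$, the worst-case excess over the known large-sample rate is a factor $(H^2/N)^{1/4}$, up to logarithms.

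## 1 INTRODUCTION

Actor-critic methods and policy iteration rely on advantage functions estimated from random transitions. How much of this randomness survives in the estimate depends strongly on the environment, and a useful error bound should reflect that dependence.

Kozuno et al. (2019) proposed Gap-increasing RetrAce Policy Evaluation (GRAPE). Their main theorem shows that update errors enter only through weighted averages. However, it propagates those averages in the sup norm, so it ignores cancellation between states. It also leaves the size of the errors open, although that size depends on the iterates.

Sharper bounds are known for other algorithms. Let $H$ be the effective horizon and $N$ the number of samples per state-action pair. Variance-reduced temporal difference (TD) learning attains the locally minimax error when $N\gtrsim H^2$ (Khamaru et al., 2021). The plug-in bound of Li et al. (2020) needs only $N\gtrsim H$, but its leading term can be $H$ times too large.

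We obtain the right leading term and the short burn-in together. Theorem 2 strengthens the error propagation theorem for GRAPE itself. Theorem 3 shows that a recentered version, still model-free, improves on both results above. Theorem 4 shows that its second-order term is necessary. The upper bounds come from measuring errors in Hilbert seminorms that also control the variance those errors inject into later updates.

## 2 PRELIMINARIES

Consider a finite Markov decision process (MDP) with state-action set $\mathcal Z=\mathcal X\times\mathcal A$, discount factor $\gamma\in(0,1)$, and random rewards bounded by $r_{\max}$ with mean $r$. Let $V_{\max}=r_{\max}/(1-\gamma)$. The target policy is $\pi$ and the behavior policy is $\mu$. We assume $\rho:=\pi/\mu\le\bar\rho$ and put $c=\min\{1,\rho\}$.

Functions on $\mathcal Z$ are vectors, $\|\cdot\|$ is the sup norm, and products and inequalities of functions are pointwise. We write $(\pi f)(x)=\sum_a\pi(a|x)f(x,a)$ and regard this as a function on $\mathcal Z$ too. Thus $V^\pi=\pi Q^\pi$ and $A^\pi=(I-\pi)Q^\pi$. With $z_t=(x_t,a_t)$, let

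$$P^\pi f(z)=\mathbb E[\pi f(x_1)\mid z_0=z],\qquad P^{c\mu}f(z)=\mathbb E^\mu[c(z_1)f(z_1)\mid z_0=z],\qquad T^\pi f=r+\gamma P^\pi f .$$

The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

### 2.1 GRAPE

Fix $\alpha\in[0,1]$ and $\lambda\in[0,1)$. GRAPE is built on the operator

$$G\Psi=T^\pi\Psi+S(T^\pi\Psi-\Psi),\qquad S=\sum_{t\ge0}(\gamma\lambda)^{t+1}(P^{c\mu})^tP^\pi .$$

It satisfies $G\Psi-Q^\pi=B(\Psi-Q^\pi)$ with $B=\gamma(I+S)P^\pi-S$. Define

$$\delta=\gamma\big(1-\lambda(1-\gamma)\big),\qquad H=\frac1{1-\delta},\qquad R=(I-B)^{-1}.$$

For $\lambda=0$ we have $B=\gamma P^\pi$ and $H=1/(1-\gamma)$.

Given estimates $\hat G_k$ of $G$ and a fixed $\Psi_0$, the updates are

$$\Psi_1=\hat G_0\Psi_0+\varepsilon_0,\qquad \Psi_{k+1}=\hat G_k\Psi_k+\alpha\Phi_k+\varepsilon_k,\qquad \Phi_k=(I-\pi)\Psi_k. \tag{1}$$

Here $\varepsilon_k$ is any further error, such as approximation error. It may depend on all samples up to and including iteration $k$, and $\|\varepsilon_k\|\le\bar\varepsilon$ for a constant $\bar\varepsilon$.

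Let $A_K=\sum_{k=0}^{K-1}\alpha^k$ and $w_k=\alpha^{K-k}/A_K$. The advantage estimate is $\Phi_K/A_K$. It equals $(I-\pi)q_K$ for the Q-value estimate

$$q_K=\Phi_K/A_K+\sum_{k=1}^Kw_k\,\pi\Psi_k .$$

### 2.2 SAMPLING MODEL AND NOISE LEVELS

For a trajectory that starts at $z$ and follows $\mu$, put $\beta_0=1$ and $\beta_t=(\gamma\lambda)^tc(z_1)\cdots c(z_{t-1})\rho(z_t)$. An unbiased estimate of $G\Psi(z)$ is

$$g(\Psi)=r_0+\gamma\,\pi\Psi(x_1)+\sum_{t\ge1}\beta_t\big(r_t+\gamma\,\pi\Psi(x_{t+1})-\pi\Psi(x_t)\big).$$

This estimator is taken from Appendix D of Kozuno et al. (2019). They go on to add a control variate, which vanishes when $\alpha=1$ or $\lambda=0$ and which we omit.

We let $\hat G_k\Psi(z)$ be the mean of $g(\Psi)$ over $M$ fresh trajectories from $z$. All trajectories are independent. For $\lambda=0$ a trajectory is a single transition, and this is the usual generative model.

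The noise at the solution is $\xi=g(Q^\pi)-Q^\pi(z)$. Let $\sigma^2(z)$ be its variance, and let $b$ be the least constant with $|\xi|\le b$ almost surely for all $z$. Define

$$\nu(z)^2=\sum_yR(z,y)^2\sigma^2(y),\qquad \nu_A(z)^2=\sum_y\big((I-\pi)R\big)(z,y)^2\sigma^2(y),$$

$$\Sigma^2=\|R\sigma^2\|,\qquad \kappa^2=\max_z\sum_yR(z,y)R(y,y)\sigma^2(y).$$

For $\lambda=0$, $\|\nu\|$ is the local minimax complexity of Khamaru et al. (2021), and $\nu_A$ is its counterpart for advantages.

## 3 LOOSENESS OF EXISTING BOUNDS

Let $d_0=\|V^\pi-\pi\Psi_0\|$, $\theta_K=\sum_{k=1}^Kw_k\delta^k$ and $E_k=\sum_{l=0}^k\alpha^l\varepsilon_{k-l}$. Theorem 3 of Kozuno et al. (2019) states that, when $\hat G_k=G$,

$$\|A^\pi-\Phi_K/A_K\|\le2\mathcal D_K,\qquad \mathcal D_K:=\theta_Kd_0+\sum_{k=0}^{K-1}\delta^{K-k-1}\|E_k\|/A_K. \tag{2}$$

To apply (2) to sampled updates, one must count the sampling noise as part of $\varepsilon_k$. Even if the iterates added no variance of their own, this would cost about $H\|\sigma\|/\sqrt{MA_K}$.

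The best sup-norm bounds we know of for other algorithms concern $\lambda=0$ and are stated for Markov reward processes. Up to logarithms and initialization terms, they are

$$\frac{\|\nu\|}{\sqrt N}+\frac{H\operatorname{span}(V^\pi)}N\quad\text{for }N\gtrsim H^2\qquad\text{(Khamaru et al., 2021)}, \tag{3}$$

$$\frac{\|R\sigma\|}{\sqrt N}+\frac{H\|V^\pi\|}N\quad\text{for }N\gtrsim H\qquad\text{(Li et al., 2020)}. \tag{4}$$

The leading terms can be far apart. Take an even number of states, at least $H^2$, with uniform transitions. Let half of the states pay $1$ and the others pay $0$. Then $H\|\sigma\|=\|R\sigma\|=\gamma H/2$, while $\|\nu\|\le1$. At $N=H^{3/2}$, bound (3) does not apply and the leading term of (4) has order $H^{1/4}$. Theorem 3 below gives $\tilde O(H^{-1/2})$.

## 4 THEORETICAL ANALYSIS

The proofs are in the appendices. The linear part of $g$ is

$$\ell(f)=\sum_{t\ge1}(\gamma\beta_{t-1}-\beta_t)\,\pi f(x_t),\qquad \mathbb E\,\ell(f)=Bf(z).$$

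Its coefficients can be negative. The following lemma shows that it nevertheless fluctuates like one step of a Markov chain with kernel $B$. Put

$$\mathbb Vf=B(f^2)-(Bf)^2,\qquad \chi=\frac{4(1+2\lambda\bar\rho)}{(1-\lambda)^2}.$$

**Lemma 1.** *The matrix $B$ is nonnegative with row sums at most $\delta$. For every $f$ and every starting pair $z$,*

$$\operatorname{Var}\ell(f)\le\chi\,\mathbb Vf(z),\qquad |\ell(f)-Bf(z)|\le\chi\sqrt\delta\,\|f\|.$$

### 4.1 ERROR PROPAGATION ANALYSIS

**Theorem 2.** *Let $p\in(0,1)$, $\iota=\log(6K|\mathcal Z|/p)$, $M\ge25\chi\iota$ and $h=\min\{1,H/A_K\}$. With probability at least $1-p$, for all $z$,*

$$|q_K-Q^\pi|(z)\le\mathcal D_K+\nu(z)\sqrt{\frac{2\iota}{MA_K}}+\sqrt h\left[\big(8\sqrt\chi\,\Sigma+2b\big)\frac\iota M+4\big(\sqrt{\theta_K}\,d_0+2H\bar\varepsilon\big)\sqrt{\frac{\chi\iota}M}\right].$$

*On this event, $\|A^\pi-\Phi_K/A_K\|$ is at most twice the maximum of the right-hand side.*

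As $M\to\infty$, the bound becomes (2). For finite $M$, the sampling noise is no longer part of $\mathcal D_K$. Its leading coefficient is $\nu(z)$ instead of $H\|\sigma\|$, and the variance created by the iterates is accounted for.

**Remark 1.** Let $\lambda=0$, $\bar\varepsilon=0$ and $\Psi_0=0$, with a budget of $N$ samples per pair. Choose $\alpha=\gamma$, $K=\lceil4H\log N\rceil$ and $M=\lfloor N/K\rfloor$. Then $A_K\ge H/2$ and $\theta_K\le N^{-3}$. Once $N\ge CH\iota\log N$, the error at $z$ is

$$\tilde O\Big(\frac{\nu(z)}{\sqrt N}+\frac{H(\Sigma+b)}N+\frac{V_{\max}}{N^{3/2}}\Big).$$

So GRAPE combines the leading term of (3) with the burn-in of (4), without variance reduction.

**Remark 2.** In the same setting, choose $\alpha=1$, $M=\lceil100\iota\rceil$ and $K\ge H$. We have $\theta_K\le H/K$, $\|\nu\|\le\sqrt H\,\Sigma$, and $\Sigma,b\le3V_{\max}$ (Appendix C). The error is therefore $O(V_{\max}\sqrt{H\iota/N})$, the minimax rate, for all $N=KM\gtrsim H\iota$.

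### 4.2 RECENTERED GRAPE

Theorem 2 bounds the advantage error through $\nu$ rather than $\nu_A$, and its second-order term can exceed that of (3). Recentering removes both defects. From now on $\lambda=0$.

Let $\hat T_nQ(z)$ be the mean of $r_0+\gamma\pi Q(x_1)$ over $n$ fresh transitions from $z$. For a function $u$, let $\mathsf M[u]$ be the MDP with the original transitions and deterministic reward $u$. Its Q-value function is $Ru$.

> **Algorithm 1: Recentered GRAPE**
>
> **Require:** integers $n\ge m$ and $p\in(0,1)$. Set $N=n+2m$, $\iota=\log(2N|\mathcal Z|/p)$, $K=\lceil2^{12}H\rceil$, $M=\lceil100\iota\rceil$ and $J=\lfloor m/(4KM)\rfloor$.
>
> **Subroutine Solve**, for a given MDP. Start from $Q=0$. For $j=1,\dots,J$:
>
> - Set $u=\hat T_{n_j}Q-Q$ in that MDP, where $n_j=KM+\lfloor2^{j-J}m/4\rfloor$.
> - Run (1) on $\mathsf M[u]$ with $\alpha=1$, $\Psi_0=0$ and $\varepsilon_k=0$. Add its output $q_K$ to $Q$.
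>
> Return $Q$.
>
> **Main steps.**
>
> 1. Let $Q_1$ be the output of Solve on the original MDP.
> 2. Let $Q_2$ be the output of Solve on $\mathsf M[\hat T_nQ_1-Q_1]$.
> 3. Return $\hat Q=Q_1+Q_2$ and $\hat A=(I-\pi)\hat Q$.

Solve uses at most $2JKM+m/2\le m$ samples per pair, so the algorithm uses at most $N$. It reads each sample once, stores $O(|\mathcal Z|)$ numbers, and needs no knowledge of the noise levels.

**Theorem 3.** *Suppose $n\ge m\ge4KM$, where $4KM\le CH\iota$. Let $\bar\xi(z)$ be the mean of $\xi$ over the $n$ transitions from $z$ used by $\hat T_n$ in step 2. Put $\iota_0=\log(8|\mathcal Z|/p)$ and*

$$\mathcal R=C\,\frac{(\sqrt H\kappa+Hb)\,\iota}m+Ce^{-m/(CH\iota)}\big\|R|r|\big\| .$$

*With probability at least $1-p$, we have $\|\hat Q-Q^\pi-R\bar\xi\|\le\mathcal R$ and, for all $z$,*

$$|\hat Q-Q^\pi|(z)\le\nu(z)\sqrt{\frac{2\iota_0}n}+\mathcal R,\qquad |\hat A-A^\pi|(z)\le\nu_A(z)\sqrt{\frac{2\iota_0}n}+\mathcal R .$$

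**Remark 3.** Theorem 3 contains the rates (3) and (4). Since $\sigma(y)\le R(y,y)\sigma(y)\le\nu(y)\le R\sigma(y)$ and $\sigma\le b$,

$$\kappa^2\le\|\nu\|\,\|R\sigma\|\le\min\big\{\|R\sigma\|^2,\ H\|\nu\|^2,\ Hb\|\nu\|\big\}. \tag{5}$$

Take $n=m$. The term $\sqrt H\kappa\iota/N$ is then $O(\|R\sigma\|\sqrt{\iota/N})$ for $N\ge H\iota$, and $O(\|\nu\|\sqrt{\iota/N})$ for $N\ge H^2\iota$. For deterministic rewards in $[0,1]$, which both earlier results cover, we also have $b\le\operatorname{span}(V^\pi)\le\|V^\pi\|$ and $R|r|=Q^\pi$.

**Remark 4.** Fix the MDP, and take $m=\lceil N^{2/3}\rceil$ and $p=1/N$. Then $\sqrt N\mathcal R\to0$, so $\sqrt N(\hat Q-Q^\pi)$ converges to a centered Gaussian with covariance $R\operatorname{diag}(\sigma^2)R^\top$. This is the local asymptotic minimax covariance identified by Khamaru et al. (2021, Proposition 1).

### 4.3 NECESSITY OF THE SECOND-ORDER TERM

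One might hope that (3) itself holds for all $N\gtrsim H$. It does not, for any estimator. Let $\mathcal M_L$ be the class of two-action MDPs with at most $6\lceil H^2\rceil+2$ states, known deterministic rewards in $[-1,1]$, $\|\nu\|\le3L$ and $b\le2$. The target policy always takes action 1.

**Theorem 4.** *Let $\gamma\ge1/2$, $N\ge H$ and $2\le L\le\min\{H,N^{2/3}\}$. For every estimator $\hat A$ based on $N$ transitions per pair, there is an MDP in $\mathcal M_L$ on which, with probability at least $1/4$,*

$$\|\hat A-A^\pi\|\ge\frac1{108}\Big(\frac L{\sqrt N}+\frac{H\sqrt L}N\Big).$$

On $\mathcal M_L$ we have $\nu_A\le2\|\nu\|\le6L$, and $\kappa^2\le6HL$ by (5). For $n=m$ and $N\ge CH\iota^2$, Theorem 3 gives error $O(L\sqrt{\iota/N}+H\sqrt L\,\iota/N)$. Both terms therefore match the lower bound up to logarithms.

**Remark 5.** These results determine the cost of having fewer than $H^2$ samples. By (5),

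$$\frac{\sqrt H\kappa}N\le\Big(\frac{H^2}N\Big)^{1/4}\Big(\frac{\|\nu\|}{\sqrt N}\cdot\frac{Hb}N\Big)^{1/2}.$$

For $CH\iota^2\le N\le H^2/4$, the statistical error of Algorithm 1 thus exceeds $\|\nu\|/\sqrt N+Hb/N$ by a factor of at most $\tilde O((H^2/N)^{1/4})$. Theorem 4 with $L=H/\sqrt N$ shows that this factor is necessary.

At $N=H^{3/2}$ the hard instances have $\operatorname{span}(V^\pi)\le3$, so (3) fails by a factor of order $H^{1/8}$. Khamaru et al. (2021) asked what happens below $N\approx H^2$ when rewards are deterministic. This gives a minimax answer over the classes $\mathcal M_L$.

## 5 RELATED RESEARCH

The closest results are those of Pananjady and Wainwright (2021), Khamaru et al. (2021) and Li et al. (2020). The bound of Khamaru et al. also allows Gaussian rewards, whereas our rewards are bounded. Mou et al. (2022) give instance-dependent guarantees for general contractions.

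The view of gap-increasing updates as averaging comes from Azar et al. (2012), Kozuno et al. (2019) and Vieillard et al. (2020). Kozuno et al. (2022) used it to prove near-minimax optimality for control at small target errors. Sharp or nearly sharp worst-case rates are also known for the plug-in method (Zurek and Chen, 2026a), synchronous TD learning (Li et al., 2024), and off-policy TD learning along one trajectory (Peng, 2026). We do not treat control or single-trajectory data.

Several of our tools are borrowed. The telescoping of variances is the total-variance technique of Azar et al. (2013). Related variance arguments for TD learning appear in Li et al. (2024) and Peng (2026). Recentering follows Johnson and Zhang (2013), Sidford et al. (2018), Wainwright (2019) and Khamaru et al. (2021), and Zurek and Chen (2026b) also express it as a change of reward. Step 2 of Algorithm 1 is a one-step correction in the sense of Le Cam, and the lower bound uses his two-mixture method.

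To our knowledge, the new ingredients are the contraction in total-variance seminorms, the quantity $\kappa$, and the construction that shows its necessity.

## 6 CONCLUSION

We sharpened the error propagation theorem of GRAPE so that sampling noise is charged, at leading order, its instance-dependent standard deviation. With recentering, the first-order error is efficient after $\tilde O(H)$ samples per pair. The second-order error is minimax optimal, up to logarithms, on the classes of Theorem 4.

The analysis assumes independent samples from every pair, and the constants of Algorithm 1 are not optimized. The case $\lambda=1$, the control-variate estimator with $\alpha<1$ and $\lambda>0$, and data from a replay buffer remain open.

## A Notations and Tools in Proofs

We write $\mathbf 1$ for the constant function and $\mathbf 1_y$ for the indicator of $y$. A Hilbert seminorm is the square root of a positive semidefinite quadratic form. Every martingale below has one increment per sampled trajectory, in the order of sampling.

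We use the Bernstein form of Theorem 3.4 of Pinelis (1994). It states that martingale differences in a Hilbert space with $|X_i|\le a$ and $\sum_i\mathbb E_{i-1}|X_i|^2\le v^2$ satisfy

$$\mathbb P\Big(\Big|\sum_iX_i\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2v^2+2au/3}\Big).$$

**Lemma 5.** *Let $X_i$ be finitely many martingale differences in a finite-dimensional space with a Hilbert seminorm. Suppose $|X_i|\le a_i$ with $a_i$ predictable. For constants $a,v\ge0$ and $\iota>0$,*

$$\mathbb P\Big(\Big|\sum_iX_i\Big|>v\sqrt{2\iota}+a\iota,\quad \sum_i\mathbb E_{i-1}|X_i|^2\le v^2,\quad \max_ia_i\le a\Big)\le2e^{-\iota}.$$

*Proof.* Stop just before the first increment that would violate either predictable condition. Apply the inequality above to the stopped martingale, in the quotient by the null space of the seminorm. ∎

We call $\sum_i\mathbb E_{i-1}|X_i|^2$ the *variation* of the martingale.

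## B Proof of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Let $F=\gamma(I+S)P^\pi$, so that $B=F-S$. Since $0\le P^{c\mu}\le P^\pi$ entrywise,

$$S\le\gamma\lambda P^\pi+\gamma\lambda SP^\pi=\lambda F .$$

Hence $B\ge(1-\lambda)F\ge0$ and $F+S\le2B/(1-\lambda)$. Also $B\mathbf 1=\gamma-(1-\gamma)S\mathbf 1\le\delta$, because $S\mathbf 1\ge\gamma\lambda$.

Put $\tau=\lambda\bar\rho/(1-\lambda)$. Then $\sum_{t\ge1}\beta_t\le\gamma\tau$, and so $\sum_{t\ge1}(\gamma\beta_{t-1}+\beta_t)\le\gamma(1+2\tau)$. This gives $|\ell(f)-Bf(z)|\le2\gamma(1+2\tau)\|f\|$. The almost sure bound follows, since $\gamma\le\sqrt\delta$ and $\chi\ge4(1+2\tau)/(1-\lambda)$.

For the variance, let $\bar f$ be the constant $Bf(z)$. Expanding the square gives

$$\mathbb Vf(z)=B\big((f-\bar f)^2\big)(z)+\big(1-B\mathbf 1(z)\big)\bar f^2. \tag{6}$$

In particular, $f\mapsto\mathbb Vf(z)$ is positive semidefinite.

For any $\phi$, we have $\mathbb E\sum_{t\ge1}\beta_t\pi\phi(x_t)=S\phi(z)$ and $\mathbb E\sum_{t\ge1}\gamma\beta_{t-1}\pi\phi(x_t)=F\phi(z)$. By the Cauchy–Schwarz and Jensen inequalities,

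$$\mathbb E\,\ell(f-\bar f)^2\le(1+2\tau)(F+S)\big((f-\bar f)^2\big)(z)\le\frac{2(1+2\tau)}{1-\lambda}B\big((f-\bar f)^2\big)(z).$$

Next, $\ell(\mathbf 1)=\gamma-(1-\gamma)\sum_{t\ge1}\beta_t$. Using $S\mathbf 1\le1/(1-\lambda)$ and $1-\gamma\le1-B\mathbf 1$,

$$\operatorname{Var}\ell(\mathbf 1)\le(1-\gamma)^2\tau\,S\mathbf 1(z)\le\frac\tau{1-\lambda}\big(1-B\mathbf 1(z)\big).$$

Insert these bounds into $\operatorname{Var}\ell(f)\le2\,\mathbb E\,\ell(f-\bar f)^2+2\bar f^2\operatorname{Var}\ell(\mathbf 1)$ and apply (6). ∎

We next write GRAPE as an average, as in Appendix B of Kozuno et al. (2019). Let $Y_{k+1}=\hat G_k\Psi_k+\varepsilon_k$. Since $\pi\Phi_k=0$, we have $\pi\Psi_k=\pi Y_k$ for $k\ge1$, and induction gives $\Phi_K=(I-\pi)\sum_{k=1}^K\alpha^{K-k}Y_k$. Thus $q_K=\sum_kw_kY_k$.

Put $\Delta_0=\pi\Psi_0-V^\pi$ and $\Delta_k=Y_k-Q^\pi$ for $k\ge1$. Because $g(\Psi)$ depends only on $\pi\Psi$,

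$$\Delta_{k+1}=B\Delta_k+\xi_k+\eta_k+\varepsilon_k,\qquad q_K-Q^\pi=\sum_{k=1}^Kw_k\Delta_k. \tag{7}$$

Here $\xi_k(y)$ and $\eta_k(y)$ are the means of $\xi$ and of $\ell(\Delta_k)-B\Delta_k(y)$ over the $M$ trajectories from $y$ in iteration $k$.

For a sequence of functions $f=(f_j)_{j\ge0}$, define the Hilbert seminorm

$$[f]_{k,z}^2=f_k(z)^2+\sum_{j<k}\big(B^{k-1-j}\,\mathbb Vf_j\big)(z).$$

Let $\phi^i(u)$ be the sequence that is $0$ for $j<i$ and $B^{j-i}u$ for $j\ge i$. For this sequence, $\mathbb Vf_j=B(f_j^2)-f_{j+1}^2$ when $j\ge i$. The sum telescopes, so

$$[\phi^i(u)]_{k,z}^2=B^{k-i}(u^2)(z)\qquad(i\le k). \tag{8}$$

**Lemma 6.** *Let $\iota>0$ and $M\ge25\chi\iota$. Put*

$$\zeta=2\Sigma\sqrt{\iota/M}+b\iota/M+2H\bar\varepsilon,\qquad \mathcal E_k=2\delta^{k/2}d_0+2\zeta.$$

*With probability at least $1-2K|\mathcal Z|e^{-\iota}$, we have $[\Delta]_{k,z}\le\mathcal E_k$ for all $k\le K$ and all $z$.*

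*Proof.* Note that $\delta^{(k-i)/2}\mathcal E_i\le\mathcal E_k$ for $i\le k$. By (7), up to index $k$,

$$\Delta=\phi^0(\Delta_0)+\sum_{i<k}\phi^{i+1}(\varepsilon_i)+Z_k,\qquad Z_k=\sum_{i<k}\sum_y(\xi_i+\eta_i)(y)\,\phi^{i+1}(\mathbf 1_y).$$

By (8), the first term has seminorm at most $\delta^{k/2}d_0$. The second has seminorm at most $\bar\varepsilon/(1-\sqrt\delta)\le2H\bar\varepsilon$.

For each $1\le k\le K$ and each $z$, apply Lemma 5 to $Z_k$ in $[\cdot]_{k,z}$ with

$$v^2=\frac2M(\Sigma^2+\chi\mathcal E_k^2),\qquad a=\frac{b+\chi\mathcal E_k}M .$$

Discard the $K|\mathcal Z|$ exceptional events. On the remaining event we argue by induction on $k$. The case $k=0$ is immediate.

Suppose the claim holds for all indices below $k$. Since $\mathbb V\Delta_{k-1}\le B(\Delta_{k-1}^2)$,

$$\sum_{i<k}B^{k-1-i}\,\mathbb V\Delta_i\le B\big([\Delta]^2_{k-1,\cdot}\big)\le\delta\mathcal E_{k-1}^2\le\mathcal E_k^2 .$$

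By (8) and Lemma 1, the variation of $Z_k$ is at most

$$\frac2M\sum_{i<k}B^{k-1-i}(\sigma^2+\chi\mathbb V\Delta_i)(z)\le v^2 .$$

An increment from iteration $i$ has seminorm at most $\delta^{(k-1-i)/2}(b+\chi\sqrt\delta\|\Delta_i\|)/M$. This bound is predictable, and it is at most $a$ because $\|\Delta_i\|\le\mathcal E_i$. Therefore

$$[\Delta]_{k,z}\le\delta^{k/2}d_0+\zeta+\Big(2\sqrt{\frac{\chi\iota}M}+\frac{\chi\iota}M\Big)\mathcal E_k\le\Big(\frac12+\frac25+\frac1{25}\Big)\mathcal E_k\le\mathcal E_k.\qquad∎$$

*Proof of Theorem 2.* Let $W_i=\sum_{k=i+1}^Kw_kB^{k-1-i}$. Unrolling (7),

$$q_K-Q^\pi=\sum_kw_kB^k\Delta_0+\sum_{i<K}W_i\varepsilon_i+\sum_{i<K}W_i\xi_i+\sum_{i<K}W_i\eta_i .$$

The second sum equals $A_K^{-1}\sum_{k<K}B^{K-1-k}E_k$. So the first two sums together have norm at most $\mathcal D_K$.

Since $w_k\le1/A_K$ and $\sum_kw_k=1$, we have entrywise

$$0\le W_i\le R/A_K,\qquad \sum_iW_i\le R,\qquad W_i(z,y)\le h .$$

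At $z$, the third sum has variation $M^{-1}\sum_{i,y}W_i(z,y)^2\sigma^2(y)\le\nu(z)^2/(MA_K)$ and increments at most $hb/M$. Lemma 5 bounds it by

$$\nu(z)\sqrt{\frac{2\iota}{MA_K}}+\frac{hb\iota}M .$$

For the fourth sum, put $\Theta^2=h\sum_kw_k\mathcal E_k^2$. On the event of Lemma 6, its variation at $z$ is at most

$$\frac{\chi h}M\sum_i(W_i\mathbb V\Delta_i)(z)=\frac{\chi h}M\sum_kw_k\sum_{i<k}(B^{k-1-i}\,\mathbb V\Delta_i)(z)\le\frac{\chi\Theta^2}M .$$

Its increments have predictable bounds $\chi\sqrt\delta\,W_i(z,y)\|\Delta_i\|/M$. On the same event these are at most $\chi\Theta/M$, because

$$\delta\,W_i(z,y)^2\mathcal E_i^2\le h\sum_{k>i}w_k\delta^{k-i}\mathcal E_i^2\le\Theta^2 .$$

Lemma 5 therefore bounds the fourth sum by $2\Theta\sqrt{\chi\iota/M}$. Minkowski's inequality gives $\Theta\le2\sqrt h(\sqrt{\theta_K}\,d_0+\zeta)$.

Add the bounds, using $\sqrt{\chi\iota/M}\le1/5$ and $h\le\sqrt h$. The total failure probability is at most $2(K+2)|\mathcal Z|e^{-\iota}\le p$. The claim about advantages follows from $\Phi_K/A_K-A^\pi=(I-\pi)(q_K-Q^\pi)$. ∎

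## C Proof of Theorem 3

Here $\lambda=0$, so $\chi=4$ and $\ell(f)=\gamma\pi f(x_1)$. Jensen's inequality gives the sharper bounds

$$\operatorname{Var}\ell(f)\le\mathbb Vf(z),\qquad |\ell(f)-Bf(z)|\le2\|f\|. \tag{9}$$

Define Hilbert seminorms $|\cdot|_z$ and a norm $\|\cdot\|_*$ by

$$|f|_z^2=f(z)^2+(R\,\mathbb Vf)(z),\qquad \|f\|_*=\max_z|f|_z\ge\|f\| .$$

Since $RB=R-I$, we have $|f|_z^2=R\big(f^2-(Bf)^2\big)(z)$. If $f=Ru$, then $Bf=f-u$, so $f^2-(Bf)^2\le2uf$. Consequently,

$$|R\mathbf 1_y|_z^2\le2R(z,y)R(y,y),\qquad \|Ru\|_*\le\sqrt2\,\big\|R|u|\big\|\le\sqrt2H\|u\|. \tag{10}$$

This also justifies Remark 2. Indeed, $\sigma^2\le2r_{\max}^2+2\mathbb VQ^\pi$ gives $\Sigma^2\le6V_{\max}^2$, and clearly $b\le2V_{\max}$.

Consider $\mathsf M[u]$, and let $D=Ru$. Its noise at the solution is $\ell(D)-BD(z)$. By (9), its noise levels, marked with primes, satisfy

$$\Sigma'\le\|D\|_*,\qquad b'\le2\|D\|_*,\qquad \kappa'\le\sqrt H\,\|D\|_* . \tag{11}$$

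In what follows, $K,M,J,\iota$ are as in Algorithm 1, and

$$\psi(n)=2\kappa\sqrt{\iota/n}+2Hb\iota/n .$$

**Lemma 7.** *Fix $Q$, let $f=Q-Q^\pi$, and let $n\ge H\iota$. Let $\bar\xi$ and $\bar\eta$ be the means of $\xi$ and $\ell(f)-Bf$ over the samples of $\hat T_n$. Then*

$$R(\hat T_nQ-Q)=-f+R\bar\xi+R\bar\eta .$$

*With probability at least $1-4|\mathcal Z|e^{-\iota}$,*

$$\|R\bar\xi\|_*\le\psi(n),\qquad \|R\bar\eta\|_*\le5\sqrt{H\iota/n}\,\|f\|_* .$$

*Proof.* The identity follows from $\hat T_nQ-Q=-(I-B)f+\bar\xi+\bar\eta$.

Fix $z$ and work in $|\cdot|_z$. By (10), $R\bar\xi$ has variation at most $2\kappa^2/n$ and increments at most $\sqrt2Hb/n$. By (9) and (10), $R\bar\eta$ has variation at most $2H(R\,\mathbb Vf)(z)/n\le2H\|f\|_*^2/n$ and increments at most $2\sqrt2H\|f\|/n$. Apply Lemma 5 to both, for every $z$. ∎

**Lemma 8.** *Fix $u$ and let $D=Ru$. With probability at least $1-2(K+1)|\mathcal Z|e^{-\iota}$, the run of GRAPE on $\mathsf M[u]$ in Solve satisfies $\|q_K-D\|_*\le\|D\|_*/8$.*

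*Proof.* Let $d=\|D\|_*$, so $d_0\le d$. By (11) and $M\ge100\iota$, Lemma 6 applies with $\mathcal E_k\le3d$. On its event, $\|\Delta_k\|\le3d$ and

$$U_k:=\sum_{i<k}B^{k-1-i}\,\mathbb V\Delta_i\le9d^2\qquad(k\le K).$$

Summing (7) over $k<K$ gives

$$q_K-D=\frac1KRB(\Delta_0-\Delta_K)+\frac1KR\sum_{k<K}(\xi_k+\eta_k).$$

By (10), the first term has $\|\cdot\|_*$-norm at most $6Hd/K$.

For the second term, use $\mathbb V\Delta_k=U_{k+1}-BU_k$ and $U_0=0$ to obtain

$$R\sum_{k<K}\mathbb V\Delta_k=\sum_{k=1}^{K-1}U_k+RU_K\le9(K+H)d^2\le18Kd^2 .$$

By (9)–(11), the variation of the second term in $|\cdot|_z$ is at most

$$\frac{2H}{K^2M}\big(2Kd^2+36Kd^2\big)=\frac{76Hd^2}{KM}.$$

Its increments have predictable bounds $\sqrt2H(b'+2\|\Delta_k\|)/(KM)\le8\sqrt2Hd/(KM)$. Lemma 5, applied for every $z$, bounds the term by $2d\sqrt{H/K}$. The total is at most $8d\sqrt{H/K}\le d/8$. ∎

**Lemma 9.** *On any MDP with bounded rewards, with probability at least $1-\frac m4|\mathcal Z|e^{-\iota}$, the output of Solve satisfies*

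$$\|Q-Q^\pi\|_*\le4^{-J}\|Q^\pi\|_*+16\psi(m).$$

*Proof.* Consider round $j$, and let $f$ and $f^+$ be the errors before and after it. Apply Lemmas 7 and 8, each conditionally on the earlier samples. With $X=R\bar\xi+R\bar\eta$, we have $D=X-f$ and $f^+=X+(q_K-D)$.

Since $n_j\ge KM\ge640^2H\iota$, Lemma 7 gives $\|X\|_*\le\psi(n_j)+\|f\|_*/128$. Hence

$$\|f^+\|_*\le\tfrac98\|X\|_*+\tfrac18\|f\|_*\le\tfrac14\|f\|_*+2\psi(n_j).$$

Also $n_j\ge2^{j-J}m/4$, so $\psi(n_j)\le4\cdot2^{J-j}\psi(m)$. Iterating over $j$ proves the bound. The failure probability is at most $J(2K+6)|\mathcal Z|e^{-\iota}$, and $J(2K+6)\le JKM\le m/4$. ∎

*Proof of Theorem 3.* Put $t=\sqrt{H\iota/m}\le1$ and $\Lambda=4^{-J}\|Q^\pi\|_*+\psi(m)$. Since $J\ge m/(8KM)$, we have $4^{-J}\le e^{-m/(CH\iota)}\le Ct$.

By Lemma 9, $f=Q_1-Q^\pi$ satisfies $\|f\|_*\le16\Lambda$. Let $D=R(\hat T_nQ_1-Q_1)$. By Lemma 7 and $n\ge m$,

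$$\|R\bar\eta\|_*\le Ct\Lambda,\qquad \|D\|_*\le C\Lambda .$$

Now condition on $Q_1$ and on the samples of $\hat T_n$, and apply Lemma 9 to the MDP of step 2. By (11), its value of $\psi(m)$ is at most $6t\|D\|_*$. Thus $\|Q_2-D\|_*\le Ct\Lambda$. The identity in Lemma 7 gives

$$\hat Q-Q^\pi-R\bar\xi=R\bar\eta+(Q_2-D),$$

which has norm at most $Ct\Lambda$.

We have $t\psi(m)\le2(\sqrt H\kappa+Hb)\iota/m$, and $\|Q^\pi\|_*\le\sqrt2\|R|r|\|$ by (10). This proves the first claim, with failure probability at most $(m/2+4)|\mathcal Z|e^{-\iota}\le p/2$.

Finally, $R\bar\xi(z)$ and $(I-\pi)R\bar\xi(z)$ are sums of independent centered terms bounded by $Hb/n$. Their variances are $\nu(z)^2/n$ and $\nu_A(z)^2/n$. Apply Lemma 5 with $\iota_0$ to these $2|\mathcal Z|$ sums, which costs probability $p/2$. The terms $Hb\iota_0/n$ are absorbed into $\mathcal R$. ∎

## D Proof of Theorem 4

We construct two families of MDPs, each depending on a sign $s=\pm1$. Both have a state $o$ and an absorbing sink with zero reward. Action 2 always pays $0$ and leads to the sink, so $A^\pi(o,2)=-V^\pi(o)$. It remains to specify action 1.

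In each family, $V^\pi(o)=sv_o$ with $v_o>0$. Suppose the laws of the data under the two signs, averaged over any other parameters, have Kullback–Leibler (KL) divergence at most $1/2$. By Pinsker's inequality, every test of $s$ then errs with average probability at least $1/4$. Testing with the sign of $\hat A(o,2)$ shows that, on some member of the family, $\|\hat A-A^\pi\|\ge v_o$ with probability at least $1/4$.

We use the following bound twice. For $\vartheta\le1/4$, the divergence between random signs with means $\vartheta$ and $-\vartheta$ is $\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le3\vartheta^2$.

**First family.** Let $\vartheta=1/(6\sqrt N)$. The states $o,+,-$ pay $0$, $L/H$ and $-L/H$, respectively. Each moves to $\pm$ with probability $(1\pm s\vartheta)/2$.

Then $V^\pi(\pm)=V^\pi(o)\pm L/H$ and $V^\pi(o)=s\gamma L\vartheta$. Thus $b\le2$ and $\|\nu\|\le H\|\sigma\|\le L$, so both MDPs are in $\mathcal M_L$. The divergence is at most $9N\vartheta^2=1/4$. This gives the lower bound $L/(12\sqrt N)$.

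**Second family.** Let $\vartheta=\sqrt L/(6N)$, $T=\lceil H^2\rceil$ and $\omega\in\{\pm1\}^T$. Besides $o$ and the sink, the states are $(i,j,e)$ with $1\le i\le T$, $j=\pm1$ and $e\in\{-1,0,1\}$. We call the three states that share $(i,j)$ a cell.

- State $o$ pays $0$ and stays with probability $1-1/L$. Otherwise it moves to $(i,\omega_i,0)$, with $i$ uniform.
- State $(i,j,e)$ pays $e$ and moves to $o$ with probability $1/L$. It moves to $(i,j,\pm1)$ with probability $(1-1/L)(1\pm sj\omega_i\vartheta)/2$.

The two cells with index $i$ have opposite biases. Only a transition from $o$ reveals which of them is reachable.

*Values.* Let $\vartheta'=\gamma(1-1/L)\vartheta$, which lies in $[\vartheta/4,\vartheta]$. The Bellman equations are solved by $V^\pi(o)=sv_o$ and $V^\pi(i,j,e)=e+sv_\pm$, where the subscript is the sign of $j\omega_i$ and

$$v_o=\gamma(1-1/L)v_o+\gamma v_+/L,\qquad v_\pm=\pm\vartheta'+\gamma(1-1/L)v_\pm+\gamma v_o/L .$$

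Adding and subtracting these equations gives

$$v_++v_o=H\vartheta',\qquad v_+-v_o=\frac{\vartheta'}{1-\gamma+2\gamma/L},\qquad v_+-v_-=\frac{2\vartheta'}{1-\gamma+\gamma/L}.$$

Since $\gamma\ge1/2$ and $L\le H$, we get $0\le v_+-v_o\le\vartheta'\min\{L,H/2\}$ and $0\le v_+-v_-\le2L\vartheta'$. Using $L^{3/2}\le N$,

$$v_o\ge\frac{H\vartheta'}4\ge\frac{H\sqrt L}{96N},\qquad |v_\pm-v_o|\le2L\vartheta\le\frac13 .$$

The same equations give $|v_o|,|v_\pm|\le H\vartheta$. Hence $\operatorname{span}(V^\pi)\le2+2H\vartheta$, which is the bound used in Remark 5.

*Membership in $\mathcal M_L$.* The values of the successors of any pair lie in an interval of length $2$. So $b\le2$ and $\sigma\le1$. At $o$ we have $\sigma^2(o,1)\le(L\vartheta)^2/L$, so this pair contributes at most $H^2L\vartheta^2\le L^2/36$ to $\nu(z)^2$.

Before its first visit to $o$, the chain stays in its starting cell, for expected time at most $L$. From $o$ onward, symmetry gives every cell discounted occupancy at most $H/T$. The $2T$ cells therefore contribute at most $(L+\sqrt{2T}\,H/T)^2\le4L^2$ to $\nu(z)^2$. All other pairs have $\sigma=0$. Thus $\|\nu\|\le3L$.

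*Divergence.* Draw $\omega$ uniformly. The samples from $o$ have the same law under both signs. They reveal $\omega_i$ exactly for $i$ in a set $\mathcal I$, and $\mathbb E|\mathcal I|\le N/L$.

Given these samples, the remaining $\omega_i$ are independent and uniform, and the data from different indices $i$ are independent. For $i\notin\mathcal I$, the product $s\omega_i$ is uniform, so the data with index $i$ have the same law under both signs. Each $i\in\mathcal I$ supplies $6N$ transitions, each with divergence at most $3\vartheta^2$. By the chain rule,

$$\mathrm{KL}\le\frac NL\cdot18N\vartheta^2=\frac12 .$$

This gives the lower bound $H\sqrt L/(96N)$.

Finally, take whichever family gives the larger bound, and use $\max\{x/12,\,y/96\}\ge(x+y)/108$. ∎
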